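# The Exchange Rate Between Transmission Delay and Diagnosis Deadline in Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how the best diagnosis deadline of a finite-state discrete event system depends on the transmission delay between its monitoring agents. For two agents, let $\kappa(d)$ be the least $K$ for which $K^T$-codiagnosability holds when messages take at most $d$ steps. We determine exactly which functions $\kappa$ occur. If $\kappa$ is finite, then $\kappa(d)=\rho d+O(1)$ for a rational exchange rate $\rho$ that is computable in polynomial time. Every nonnegative rational rate occurs, and precisely those in $[0,1]$ occur when the agents share no event. We then consider networks with order-preserving end-to-end channels. For large delays, a finite deadline is a monotone piecewise-linear function of the delays, up to a bounded error. When shared events are allowed and links are shortest paths, every such function of the link lengths occurs if and only if the communication graph is a star.

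## I. Introduction

Fault diagnosis of discrete event systems (DES) asks that an unobservable fault be recognized within a bounded number of steps [1]. In the decentralized architecture, several agents attempt this without communicating [2], [3], and their best deadline can be computed [4]. Communication with bounded delays has been treated in several models [5], [6]. Wang, Baldi, Yu and Yin [7] introduced $K^T$-codiagnosability, which couples a deadline $K$ with the transmission efficiency $T$ of a weighted network of timestamping agents. A single-observer variant appears in [8].

These works verify diagnosability for given delays, or optimize the deadline in the absence of communication. The two parameters of [7] suggest another question: *how many steps of deadline does one step of transmission delay cost?* To our knowledge, this dependence has not been characterized. One might expect the cost to be zero when communication is unnecessary and one otherwise, since an agent merely has to wait for the right message.

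This expectation fails in both directions. An agent also learns from messages that do not arrive, and it can measure its waiting time only through the events of the plant. Faulty and healthy behaviors may produce these events at different speeds. The contributions of this note are as follows.

- For any number of agents, we show that the deadline for large delays is either infinite or piecewise linear up to a bounded error. The leading term is computable in polynomial time when the number of agents is fixed (cf. Theorem 1).
- For two agents, we characterize all deadline functions exactly, with and without shared events (cf. Theorem 2). A finite nonzero exchange rate of an $n$-state system lies in $[1/n,\,n+1]$, and both bounds are nearly attained (cf. Theorem 3).
- We show that stars are the only graphs on which every monotone piecewise-linear law is realized, shared events being allowed (cf. Theorem 4).

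The two-agent results concern exactly the condition of [7]. Since [7] spells out that condition only for two agents, the results for more agents use the extension in Definition 2.

Several ingredients are borrowed. The product of one faulty run with one healthy run per agent is the usual codiagnosability construction [3], [4]. Decomposing walks into cycles is standard in the study of Parikh images, e.g. [12]. That silence carries information under bounded delays is known in distributed computing [9], [10], as is the use of time without clocks [11].

Section II fixes the notation and Section III defines the deadline function. Section IV proves the theorems, and Section V concludes.

## II. Preliminaries

The system is a finite, possibly nondeterministic automaton $G=(X,E,\alpha,X_0)$ with $n=|X|$ states and a live generated language $\mathcal L(G)$. Agents $a_1,\dots,a_N$, $N\ge2$, observe event sets $E_1,\dots,E_N$, which may overlap. Let $E_o=\bigcup_iE_i$, and let $P_i$ and $P_o$ be the projections onto $E_i$ and $E_o$. An overline denotes prefix-closure.

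The fault $f\notin E_o$ occurs in at least one string. A string is *faulty* if it contains $f$, and *healthy* otherwise. Let $\phi(s)$ be the length of the suffix of $s$ that begins with the first $f$, with $\phi(s)=0$ for healthy $s$. Thus at least $K$ steps have followed the fault exactly when $\phi(s)>K$. For $R\subseteq E$, with projection $P_R$, let
$$\zeta^d_R(s)=\{\sigma\in\overline s:\ P_R(\sigma)=P_R(\sigma')\text{ for some }\sigma'\in\overline s\text{ with }|\sigma'|\ge|s|-d\}.$$

**Definition 1** ($K^T$-codiagnosability [7]). Let $N=2$, let $|a_1a_2|$ be the distance between the agents, and let $d=\lceil|a_1a_2|/T\rceil$. Then $\mathcal L(G)$ is *$K^T$-codiagnosable* if, for every $s\in\mathcal L(G)$ with $\phi(s)>K$, there is an $i$ such that no healthy $s'\in\mathcal L(G)$ satisfies
$$P_i(s')=P_i(s),\qquad P_o(\zeta^d_{E_o\setminus E_i}(s'))\cap P_o(\zeta^d_{E_o\setminus E_i}(s))\ne\emptyset. \tag{1}$$
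Keeping only the first condition in (1) gives *$K$-codiagnosability*.

We use the following classical facts. A set is *semilinear* if it is a finite union of linear sets $v_0+\mathbb Nv_1+\dots+\mathbb Nv_k\subseteq\mathbb N^m$, whose vectors $v_1,\dots,v_k$ are called periods. The letter-count vectors of a regular language form a semilinear set [13]. The semilinear sets are exactly those definable in first-order logic over $(\mathbb N,+,\le)$ [14]. From linear programming we use duality, polynomial-time solvability, and the fact that a feasible bounded program with $r$ inequalities in nonnegative variables has an optimal solution with at most $r$ nonzero entries [15].

### A. Illustrative example

**Example 1** (Uncommanded start). A motor can be started from either of two stations. Station $a_i$ logs its own start command $b_i$, and both stations sense a pulse $c$ at every revolution. The fault is a start without a command. A revolution takes $q\ge1$ steps after a proper start and $p\ge1$ steps after a faulty one. With an unobservable event $u$, the model $G_{p,q}$ generates
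$$\overline{f(cu^{p-1})^*\ \cup\ \{b_1,b_2\}(cu^{q-1})^*},\qquad E_i=\{b_i,c\}.$$
It is deterministic, has $p+q+1$ states, and has no unobservable cycle. A centralized observer recognizes the fault at the first pulse. An isolated station never does, because the other station may have issued the command. □

## III. Diagnosis Deadline

### A. Distributed Observation

A *delay matrix* $D=(d_{ij})\in\mathbb N^{N\times N}$ has zero diagonal, and $d_{ij}$ bounds the time that a report from $a_j$ needs to reach $a_i$. A weighted graph with efficiency $T$ gives $d_{ij}=\lceil|a_ia_j|/T\rceil$, where $|a_ia_j|$ is the shortest-path distance.

For $s=e_1\cdots e_m$ and a *lag vector* $\ell\in\mathbb N^N$, the *view* $V_\ell(s)$ is the subsequence of those $e_t$ for which
$$e_t\in E_j\quad\text{and}\quad t\le m-\ell_j\quad\text{for some }j.$$
In words, the reports of $a_j$ about the last $\ell_j$ steps are still in transit. Each end-to-end channel preserves order and has its own lag. Timestamps reveal the order of events but not their step numbers. As in the storage module of [7], an occurrence reported several times is recorded once.

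### B. The Deadline Function

**Definition 2** (Deadline). Let $s\in\mathcal L(G)$ be faulty. A healthy $s_i\in\mathcal L(G)$ is a *witness for $a_i$* if $V_\ell(s)=V_{\ell'}(s_i)$ for some lag vectors with $\ell_j,\ell'_j\le d_{ij}$ for all $j$. The string $s$ is *$D$-ambiguous* if it has a witness for every agent. The *deadline* is
$$\kappa(D)=\sup\{\phi(s): s\text{ is }D\text{-ambiguous}\}.$$
For $N=2$ and $d_{12}=d_{21}=d$, we write $d$ in place of $D$.

The function $\kappa$ is nondecreasing. It is at least $1$, because a string ending with its first fault is ambiguous. At $D=0$ it is the centralized deadline. Since $d_{ii}=0$, every witness for $a_i$ satisfies $P_i(s_i)=P_i(s)$.

**Lemma 1.** *For two agents, $\mathcal L(G)$ is $K^T$-codiagnosable if and only if $K\ge\kappa(\lceil|a_1a_2|/T\rceil)$.*

*Proof.* It suffices to show that (1) holds exactly when $s$ and $s'$ have a common view for $a_i$. Put $R=E_o\setminus E_i$. For $s=\sigma\tau$, we have $\sigma\in\zeta_R^d(s)$ exactly when all $R$-events of $\tau$ lie in the last $d$ positions of $s$. Hence the views of $s$ for $a_i$ are the strings $P_o(\sigma)P_i(\tau)$ with $\sigma\in\zeta_R^d(s)$.

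Suppose that (1) holds through $s=\sigma\tau$ and $s'=\sigma'\tau'$ with $P_o(\sigma)=P_o(\sigma')$. Then $P_i(\tau)=P_i(\tau')$, so the two views agree.

Conversely, suppose that $P_o(\sigma)P_i(\tau)=P_o(\sigma')P_i(\tau')$ is a common view. Applying $P_i$ gives $P_i(s)=P_i(s')$. Shorten $\sigma$ and $\sigma'$ so that each ends at its last $R$-event, or is empty if it has none. The shortened prefixes remain in the respective sets $\zeta^d_R$ and have the same image under $P_o$. ∎

**Example 2** (An arbitrary exchange rate). In $G_{p,q}$, consider a faulty string with $k\ge1$ pulses. The largest possible value of $\phi$ is $1+kp$. A witness for $a_1$ must begin with $b_2$ and contain $k$ pulses, and the report of $b_2$ must still be in transit. This is possible exactly when $2+(k-1)q\le d$. The same holds for $a_2$. Therefore
$$\kappa(d)=1+p\left\lceil\frac{d-1}{q}\right\rceil\qquad(d\ge1). \tag{2}$$
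For $p<q$ and large $d$, the fault is diagnosed well before $d$ steps have passed: a healthy motor would have needed more than $d$ steps to produce so many pulses, and its command would have been reported by then. For $p>q$, the same reasoning forces the agents to wait longer than $d$ steps. □

**Remark 1** (Liveness). In the constructions below we may use any prefix-closed regular language. To make it live, allow $z^*$ after every faulty string and $\tilde z^*$ after every healthy string, where the new events $z,\tilde z$ are observed by $a_1$ only. A string containing $z$ has no witness for $a_1$. In a witness for any other string, the trailing events $\tilde z$ are absent from the view and can be deleted without increasing a lag. Hence $\kappa$ is unchanged.

## IV. Characterization of the Diagnosis Deadline

To treat all delays at once, we use a finite structure that depends on neither $K$ nor $D$.

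### A. Lag Graph

Let $J$ be a set of ordered pairs $(i,j)$ with $i\ne j$. An event $e$ is *$(J,i)$-visible* if $e\in E_j$ for some $j$ with $(i,j)\notin J$.

The *lag graph* has vertices $(x,\theta,x_1,\dots,x_N,J,J')$. Here $x,x_1,\dots,x_N\in X$, the bit $\theta$ records the fault, and $J,J'$ are sets of pairs as above. Initial vertices have all states in $X_0$, $\theta=0$ and $J=J'=\emptyset$. A state component *moves* when it follows a transition of $G$. There are three kinds of edges.

1. *Plant edge.* The component $x$ moves under an event $e$, and $\theta$ is set to $1$ if $e=f$. For every $i$ such that $e$ is $(J,i)$-visible, $e$ must also be $(J',i)$-visible and $x_i$ moves under $e$. The other $x_i$ stay.
2. *Witness edge.* A single $x_i$ moves under an event $e\ne f$ that is not $(J',i)$-visible.
3. *Cut edge.* A new pair is added to $J$ or to $J'$.

Only accessible vertices are kept. With $r=2N(N-1)$, their number $M$ is at most $2^{r+1}n^{N+1}$.

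A plant edge whose target has $\theta=1$ has *gain* $g=1$, and every other edge has gain $0$. An edge has *cost* $\lambda_{ij}=1$ if $(i,j)\in J$ and $x$ moves, and cost $\lambda'_{ij}=1$ if $(i,j)\in J'$ and $x_i$ moves. All other costs are $0$. Gains and costs add along walks. We collect the $r$ costs into a vector $\Lambda$, and write $\Lambda\le D$ when $\lambda_{ij},\lambda'_{ij}\le d_{ij}$ for all $i\ne j$.

**Lemma 2.** *$\kappa(D)$ is the supremum of $g(\pi)$ over the walks $\pi$ from an initial vertex with $\Lambda(\pi)\le D$.*

*Proof.* A walk $\pi$ spells a string $s$ in the component $x$ and a healthy string $s_i$ in each component $x_i$, and $g(\pi)=\phi(s)$. The events of $s$ read after $(i,j)$ enters $J$ are its last $\lambda_{ij}(\pi)$ events. Hence the events that are $(J,i)$-visible when read form the view of $s$ with lags $\ell_j=\lambda_{ij}(\pi)$ and $\ell_i=0$. The same holds for $s_i$, $J'$ and $\lambda'_{ij}$. The edges synchronize exactly these events, so the two views agree.

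Conversely, take an ambiguous $s$ and its witnesses. Fix runs of $G$ for them, and fix lag vectors, with no lag exceeding the length of its string. Read $s$ by plant edges. Before reading an event retained in the view for $a_i$, advance $s_i$ by witness edges up to the matching retained event. When $s$ is exhausted, finish each $s_i$ by witness edges. Throughout, add $(i,j)$ to $J$ when the number of unread events of $s$ equals the corresponding lag, and do the same for $J'$ and $s_i$. This gives a walk with gain $\phi(s)$ whose costs are the chosen lags. ∎

Call $h:\mathbb R^m_{\ge0}\to\mathbb R_{\ge0}$ *admissible* if it is nondecreasing in every coordinate, and $\mathbb R^m_{\geq 0}$ is a finite union of closed rational polyhedral cones on each of which $h$ is a linear form with rational coefficients.

**Theorem 1.** *For every system and every choice of $E_1,\dots,E_N$, exactly one of the following holds.*

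*(a) $\kappa(D)=\infty$ whenever all off-diagonal entries of $D$ are at least $M$.*

*(b) $\kappa$ is finite everywhere, and there is an admissible function $\rho$ of the off-diagonal entries such that*
$$\kappa(D)=\rho(D)+O(1),$$
*uniformly over all $D$ whose off-diagonal entries are at least $rM$.*

*For fixed $N$, one can decide which case holds, and evaluate $\rho$ at a rational point, in polynomial time.*

*Proof.* Suppose that some simple cycle has positive gain and zero cost. It can be reached in fewer than $M$ edges and then repeated, so (a) holds by Lemma 2. Assume from now on that there is no such cycle.

For a walk $\pi$ from an initial vertex, let $\Gamma(\pi)$ be the set of simple cycles in the strongly connected components that $\pi$ visits. There are finitely many such sets $\Gamma$. Define
$$\rho_\Gamma(D)=\max\Big\{\sum_{\gamma\in\Gamma}\xi_\gamma g(\gamma):\ \xi\ge0,\ \sum_{\gamma\in\Gamma}\xi_\gamma\Lambda(\gamma)\le D\Big\},\qquad \rho=\max_\Gamma\rho_\Gamma. \tag{3}$$
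By our assumption each program is bounded. By duality, $\rho_\Gamma$ is the minimum of finitely many linear forms with nonnegative rational coefficients. Thus $\rho$ is admissible and Lipschitz.

Every walk $\pi$ decomposes into a simple path and simple cycles from $\Gamma(\pi)$. If $\Lambda(\pi)\le D$, the multiplicities of these cycles are feasible in (3). Hence
$$\kappa(D)\le\rho(D)+M\quad\text{for all }D.$$

For the lower bound, obtain $D^-$ by subtracting $rM$ from every off-diagonal entry of $D$. Choose $\Gamma$ and an optimal $\xi$ attaining $\rho(D^-)$, with at most $r$ nonzero entries. The components containing the corresponding cycles are linearly ordered by reachability. So some walk of length at most $rM$ from an initial vertex meets all these cycles. Insert $\lfloor\xi_\gamma\rfloor$ copies of each cycle $\gamma$. The resulting walk has cost at most $D$, and rounding loses at most $M$ units of gain per cycle. Hence
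$$\kappa(D)\ge\rho(D^-)-rM=\rho(D)-O(1).$$

Finally, case (a) is detected by looking for a cycle through an edge of positive gain among the edges of zero cost. In case (b), the preceding paragraph shows that it suffices to consider chains of at most $r$ components. For each chain, replace the variables $\xi_\gamma$ by a nonnegative circulation on the edges of its components. This is equivalent, because circulations decompose into simple cycles. We obtain at most $(M+1)^r$ linear programs, each of polynomial size when $N$ is fixed. ∎

### B. Two Agents

For two agents, case (b) reads $\kappa(d)=\rho d+O(1)$ for a rational number $\rho\ge0$, the *exchange rate*. In case (a) we put $\rho=\infty$. If $0<\rho<\infty$ and $|a_1a_2|>0$, the least efficiency that meets a deadline $K$ is therefore asymptotic to $\rho|a_1a_2|/K$ as $K\to\infty$.

The next theorem describes the whole function $\kappa$, with no error term.

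**Theorem 2.** *A function $h:\mathbb N\to\{1,2,\dots\}\cup\{\infty\}$ is the deadline function of some two-agent system if and only if*

*i) $h$ is nondecreasing and $h(1)=h(0)$;*

*ii) there are integers $q\ge1$ and $p\ge0$ such that $h(d+q)=h(d)+p$ for all large $d$.*

*It is the deadline function of a two-agent system with $E_1\cap E_2=\emptyset$ if and only if, in addition,*

*iii) $h(d)\le h(0)+d$ for all $d$.*

*Proof.* ($\Rightarrow$) For i), monotonicity is known. Let $s$ be $1$-ambiguous. Choose $i$ such that the last event of $s$ is not in $E_o\setminus E_i$. The only view of $s$ for $a_i$ is then $P_o(s)$. A view of the witness $s_i$ with lag at most $1$ is the $P_o$-image of $s_i$, or of $s_i$ without its last event. So $P_o(s)$ is the observation of a healthy string, and $s$ is $0$-ambiguous.

Condition ii) is trivial if $\kappa$ takes the value $\infty$, so let $\kappa$ be finite. Walks from initial vertices form a regular language over the edges of the lag graph. Their vectors $(\Lambda,g)$ therefore form a semilinear set. By Lemma 2, the graph $\{(d,\kappa(d)):d\in\mathbb N\}$ is first-order definable from this set, and hence semilinear.

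Since it is the graph of a function, every nonzero period $(q',p')$ of one of its linear sets has $q'>0$. Theorem 1 gives $p'/q'=\rho$. So all these periods have a common positive integer multiple $(q,p)$. For large $d$, the point $(d,\kappa(d))$ lies in a linear set with a nonzero period. That set also contains $(d+q,\kappa(d)+p)$, which proves ii).

For iii), let $E_1\cap E_2=\emptyset$ and let $s$ be $d$-ambiguous. Let $\sigma$ be $s$ without its last $d$ events, or $\epsilon$ if $|s|\le d$. It suffices to find a healthy string with observation $P_o(\sigma)$, since then
$$\phi(s)\le\phi(\sigma)+d\le\kappa(0)+d.$$
If $P_o(\sigma)=\epsilon$, take $\epsilon$. Otherwise let $e$ be the last letter of $P_o(\sigma)$, and let $a_i$ be the agent that does not observe $e$. The common view of $s$ and its witness $s_i$ begins with $P_o(\sigma)$. Consider the occurrence of $e$ in $s_i$ that matches the last letter of $P_o(\sigma)$. It is retained although $e\notin E_i$, so it lies before the suffix whose reports are in transit. All earlier observable events of $s_i$ are therefore retained as well. The prefix of $s_i$ ending at this occurrence is healthy and has observation $P_o(\sigma)$.

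($\Leftarrow$) Put $k_0=h(0)$, and read $u^\infty$ as $u^*$. If $h$ is constant, the language $\overline{fu^{k_0-1}}$ realizes it.

Otherwise $k_0<\infty$. If $h$ takes the value $\infty$, take $p=0$. Choose $d_0$ such that $h(d_0)>k_0$ and ii) holds for $d\ge d_0$. For every $t<d_0+q$ with $h(t)>k_0$, note that $t\ge2$ by i), introduce an event $c_t$, and put
$$F_t=fu^{k_0-1}c_tu^{h(t)-k_0-1}\,(c_tu^{p-1})^*,\qquad H_t=\{b_1,b_2\}u^{t-2}c_t\,(u^{q-1}c_t)^*.$$
The final starred factors are omitted unless $t\ge d_0$ and $p>0$. The language is the prefix-closure of the union of all $F_t$ and $H_t$. Only $a_i$ observes $b_i$, and $a_1$ observes every $c_t$. For the first assertion, $a_2$ also observes every $c_t$. For the second assertion it observes none of them, so that $E_1\cap E_2=\emptyset$.

We first show $\kappa(d)\le h(d)$. A faulty string without any $c_t$ has $\phi\le k_0$. A faulty string with $k+1$ occurrences of $c_t$ has $\phi\le h(t)+kp=h(t+kq)$. Its witness for $a_1$ must begin with $b_2$ and contain $k+1$ occurrences of $c_t$, so it has length at least $t+kq$. The event $b_2$ is absent from the common view, which forces $t+kq\le d$. Hence $\phi\le h(d)$.

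We now show $\kappa(d)\ge h(d)$. The string $fu^{k_0-1}$ gives $\kappa(d)\ge k_0$. If $h(d)>k_0$, then by ii) there are $t$ and $k$ permitted by the construction with $t+kq\le d$ and $h(t+kq)=h(d)$. Take $s\in F_t$ with $k+1$ occurrences of $c_t$. Then $\phi(s)=h(d)$, or $\phi(s)$ can be made arbitrarily large if $h(d)=\infty$.

The string $b_2u^{t-2}c_t(u^{q-1}c_t)^k$ has length at most $d$ and is a witness for $a_1$. If $a_2$ observes $c_t$, replacing $b_2$ by $b_1$ gives a witness for $a_2$. If it does not, we use iii): every $c_t$ lies in the last $h(d)-k_0\le d$ positions of $s$, so $\epsilon$ is a witness for $a_2$. ∎

Taking $h(d)=1+\lfloor\rho\max\{d-1,0\}\rfloor$ shows that the finite exchange rates are exactly $\mathbb Q_{\ge0}$ in general, and exactly $\mathbb Q\cap[0,1]$ without shared events. With shared events, one can even have $\kappa(1)=1$ and $\kappa(2)=\infty$.

The size of the plant limits the finite nonzero rates.

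**Theorem 3.** *For two agents and an $n$-state system, $\rho=0$ if and only if $\mathcal L(G)$ is $K$-codiagnosable for some $K$. Otherwise, either $\rho=\infty$ or*
$$1/n\le\rho\le n+1.$$
*For every $n\ge3$, the rates $1/(n-2)$ and $n-2$ occur.*

*Proof.* $K$-codiagnosability gives $\kappa(d)\le K$ for all $d$, so $\rho=0$.

Suppose that it fails for every $K$. Then there are triples $(s,s_1,s_2)$ with $s_i$ healthy, $P_i(s_i)=P_i(s)$, and $\phi(s)$ arbitrarily large. Fix runs for them. Split $s$ just before its first fault, and split each $s_i$ at a point with the matching $P_i$-image. Some triple of states occurs at the splitting points for arbitrarily large $\phi(s)$. Replacing the three prefixes by fixed ones, we may assume that the fault is preceded by a fixed number $m_0$ of events.

Given a large $d$, take such an $s$ that is long enough and truncate it to length $\lfloor d/n\rfloor$. A shortest healthy string with projection $P_i(s)$ has at most $n-1$ events outside $E_i$ before each event in $E_i$, and none after the last. Its length is thus at most $d$. With maximal lags, the views for $a_i$ are the $P_i$-images, so $s$ is $d$-ambiguous. Hence $\kappa(d)\ge\lfloor d/n\rfloor-m_0$ and $\rho\ge1/n$.

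For the upper bound, let $\kappa(d)<\infty$ and let $s$ be $d$-ambiguous. Obtain $\sigma$ and $\sigma_1$ from $s$ and its witness $s_1$ by deleting their last $d$ events. Here and below, a string shorter than $d$ is deleted entirely. After its first fault, $\sigma$ has no $n$ consecutive unobservable events. Otherwise an unobservable cycle could be repeated without changing any view, giving $\kappa(d)=\infty$.

Both $P_o(\sigma)$ and $P_o(\sigma_1)$ are prefixes of the common view, whose length is at most $|P_o(\sigma_1)|+d$. So deleting the last $d$ letters of $P_o(\sigma)$ leaves the observation of a healthy string. The longest prefix of $\sigma$ with this observation has $\phi\le\kappa(0)$. The rest of $\sigma$ consists of at most $d$ blocks, each an observable event followed by unobservable ones. Each block contributes at most $n$ to $\phi$. Therefore
$$\kappa(d)\le\kappa(0)+nd+d.$$

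The last assertion follows from (2) applied to $G_{1,n-2}$ and $G_{n-2,1}$. ∎

**Remark 2** (A common clock). The expected rates return when the agents can count steps. Suppose that $\kappa(0)<\infty$ and that some $c\in E_1\cap E_2$ occupies exactly the positions $m,2m,\dots$ of every string. A string $s$ and a witness then differ in length by less than $m$. They have the same observation up to the last $c$ at a position at most $|s|-d-m$, so $\kappa(d)\le\kappa(0)+d+2m$. In the lower bound of Theorem 3, we may now truncate $s$ to length $d-m$. Hence $\rho\in\{0,1\}$.

### C. Networks of Agents

**Example 3** (A third agent). The bound iii) is special to two agents. Monitor $G_{p,q}$ with the disjoint sets $E_1=\{b_1\}$, $E_2=\{b_2\}$, $E_3=\{c\}$, and let all delays equal $d$. A faulty string with $k\ge1$ pulses has a witness for $a_3$ exactly when $2+(k-1)q\le d$. In that case the witnesses of Example 2 serve $a_1$ and $a_2$, with lag zero for the reports of $a_3$. So (2) still holds, and the rate $p/q$ can exceed $1$. □

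Fix a connected simple graph $C$ on the agents, with link set $W$. For link lengths $w\in\mathbb R_{>0}^W$, let $D_T(w)=(\lceil|a_ia_j|/T\rceil)$. In case (b) of Theorem 1, the *scaling law*
$$\rho_C(w)=\lim_{T\to0}T\,\kappa(D_T(w))=\rho\big((|a_ia_j|)_{i\ne j}\big)$$
exists. It is admissible, because each distance is a minimum of sums of link lengths.

The scaling law cannot respond to a link that is longer than a detour. To exclude this trivial restriction, call $w$ *taut* if every link is a shortest path between its ends. Call $C$ *universal* if every admissible function on $\mathbb R_{\ge0}^W$ agrees, on all taut $w$, with the scaling law of some system and some sets $E_1,\dots,E_N$, which may overlap. A single link counts as a star.

**Theorem 4.** *A connected graph with at least two agents is universal if and only if it is a star.*

*Proof.* ($\Rightarrow$) Suppose that $C$ is not a star. Then some link has both ends of degree at least $2$. Name it $\{a_1,a_2\}$, and choose further links $\{a_1,a_{1'}\}$ and $\{a_2,a_{2'}\}$, where $1'=2'$ is allowed. Denote the lengths of these three links by $w_0,w_1,w_2$. Assume, for a contradiction, that some system has on taut $w$ the scaling law
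$$h(w)=N\min\{2w_0,\,3w_1,\,3w_2\}.$$

Give $\{a_1,a_2\}$ length $3$ and all other links length $2$. This choice is taut and has $h=6N$. Its distance matrix $D^\circ$ has entries below $3N$. For a large integer $t$, let $\pi$ be a shortest walk from an initial vertex with
$$\Lambda(\pi)\le tD^\circ,\qquad g(\pi)=\kappa(tD^\circ)=6Nt+o(t).$$
By minimality, $\pi$ has no nonempty closed subwalk of gain zero. Its first repeated vertex thus gives $\pi=\pi_0\gamma\pi_1$, where $\gamma$ is a cycle, $|\pi_0|+|\gamma|\le M$ and $g(\gamma)\ge1$. The sets $J,J'$ only grow along a walk, so they are constant on $\gamma$. Below, $J$ and $J'$ denote these values.

First, $J=\emptyset$. Otherwise all plant edges of $\pi_1$ would be charged to one cost, and $g(\pi)\le M+3Nt$, which is false for large $t$.

Next, $(1,1')\in J'$. Suppose not. For $k\ge1$, the walk $\pi_0\gamma^k$ spells a string $s$ with $\phi(s)\ge k$ and witnesses of length at most $Mk$. All lags on $s$ are zero, so every common view equals $P_o(s)$. The lags on $s_1$ satisfy $\ell'_1=\ell'_{1'}=0$. Hence $s_1$, with the same lags, can serve as a witness for $a_{1'}$ as well. It follows that $\kappa(D)\ge k$ whenever all off-diagonal entries other than $d_{11'}$ and $d_{1'1}$ are at least $Mk$.

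Give $\{a_1,a_{1'}\}$ length $\varepsilon\le1$ and all other links length $1$. This choice is taut, and all other distances are at least $1$. Taking $T=1/(Mk)$ and $k\to\infty$ gives $\rho_C\ge1/M$, whereas $h\le3N\varepsilon$. This is impossible for small $\varepsilon$. So $(1,1')\in J'$, and likewise $(2,2')\in J'$.

Every move of $x_1$ after $\pi_0$ is therefore charged to $\lambda'_{11'}(\pi)\le2t$. So the witness $s_1$ spelled by $\pi$ has length at most $2t+M$, and the same holds for $s_2$. Insert $\lfloor t/M\rfloor-1$ further copies of $\gamma$ into $\pi$. This adds at most $t-M$ edges, with the following effects.

- The costs $\lambda_{ij}$ do not change, since $J=\emptyset$.
- The costs $\lambda'_{12}$ and $\lambda'_{21}$ are at most the new lengths of $s_1$ and $s_2$, hence at most $3t$.
- Every other cost increases by at most $t$.

Now give all links length $3$, which is again taut. The distance $|a_1a_2|$ remains $3$. Every other distance exceeds its value in $D^\circ$ by at least $1$, because every path between that pair uses a link other than $\{a_1,a_2\}$. The enlarged walk thus respects the new delays at $T=1/t$. Letting $t\to\infty$ gives $\rho_C\ge6N+1/M$ for these lengths. But $h=N\min\{6,9,9\}=6N$, a contradiction.

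($\Leftarrow$) Let $a_N$ be the center and $a_1,\dots,a_m$ the leaves, where $m=N-1$. For $D=D_T(w)$, put $d_i=d_{iN}$ and $\mathbf d=(d_1,\dots,d_m)$. Then $d_{ij}\ge\max\{d_i,d_j\}$ for distinct leaves. Given an admissible $h$, we construct a system with $\kappa(D)=h(\mathbf d)+O(1)$.

Cover $\mathbb R^m_{\ge0}$ by finitely many rational polyhedral cones $Q$, on each of which $h$ is linear and the coordinates obey one fixed ordering. Choose integer generators of $Q$, scaled so that their nonzero entries are at least $2$ and their $h$-values are integers. Let $v_1,\dots,v_\nu$ be the generators with positive $h$-value, and let $S_k$ be the support of $v_k$. The supports are nested because the ordering is fixed. We number the generators so that $S_1\subseteq\dots\subseteq S_\nu$.

We use three kinds of observable events:

- events $c_k$, new for each cone, observed by all agents;
- events $b_S$, observed exactly by the leaves in $S$;
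- events $y_i$, one for each leaf, observed by all agents except $a_i$.

For every agent $a_i$, including the center, define the blocks
$$B_{ik}=\begin{cases}y_i\,u^{v_k(i)-2}\,c_k,& i\in S_k,\\ b_{S_k}\,c_k,& i\notin S_k.\end{cases}$$
The language is the prefix-closure of the union, over all $Q$ and $i$, of
$$F_Q=f\,(c_1u^{h(v_1)-1})^*\cdots(c_\nu u^{h(v_\nu)-1})^*,\qquad H_{Q,i}=B_{i1}^*\cdots B_{i\nu}^*.$$

For the upper bound, let $s\in\overline{F_Q}$ be ambiguous, with $\xi_k$ occurrences of $c_k$. Put $v=\sum_k\xi_kv_k$. Linearity of $h$ on $Q$ gives $\phi(s)\le1+h(v)$.

Consider a leaf with $v(i)>0$, and choose $k$ with $\xi_k>0$ and $i\in S_k$. The witness $s_i$ has the same sequence of $c$-events as $s$, so it lies in some $\overline{H_{Q,j}}$ and contains $B_{jk}$. If $j\ne i$, this block begins with $y_j$ or $b_{S_k}$. Both are observed by $a_i$ and absent from $s$, so $j=i$. The first $y_i$ in $s_i$ is observed by the center but is absent from the view. The suffix beginning there has length at least $v(i)$, and hence $v(i)\le d_i$. Thus $v\le\mathbf d$ and $\kappa(D)\le1+h(\mathbf d)$.

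For the lower bound, choose $Q\ni\mathbf d$ and write $\mathbf d$ as a nonnegative combination of its generators. Drop the generators of $h$-value zero and round the remaining coefficients down to integers $\xi_k$. Then
$$v=\sum_k\xi_kv_k\le\mathbf d,\qquad h(v)\ge h(\mathbf d)-\sum_kh(v_k).$$
Let $s\in F_Q$ have exponents $\xi_k$, so that $\phi(s)=1+h(v)$. We show that $s_i=B_{i1}^{\xi_1}\cdots B_{i\nu}^{\xi_\nu}$ is a witness for $a_i$.

Use zero lags on $s$. On $s_i$, let $\ell'_j$ be the length of the suffix beginning with the first $b$- or $y$-event observed by $a_j$, or $0$ if there is none. Then $\ell'_i=0$, and both views equal $c_1^{\xi_1}\cdots c_\nu^{\xi_\nu}$. It remains to check $\ell'_j\le d_{ij}$, for which there are two cases.

i) The suffix begins with $y_i$. By nesting, all its blocks $B_{il}$ have $i\in S_l$. So $\ell'_j\le v(i)\le d_i\le d_{ij}$.

ii) The suffix begins with the event $b_{S_k}$ of a block $B_{ik}$. Then $j\in S_k$ and $i\notin S_k$. Each of its blocks $B_{il}$ has $l\ge k$ and has length $2$ or, if $i\in S_l$, length $v_l(i)$. We have $2\le v_l(j)$ because $j\in S_l$. If $a_i$ is a leaf, then $v_k(i)<v_k(j)$, and the fixed ordering on $Q$ gives $v_l(i)\le v_l(j)$. So $\ell'_j\le v(j)\le d_j\le d_{ij}$.

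Hence $s$ is ambiguous, and $\kappa(D)=h(\mathbf d)+O(1)$. Multiplying by $T$ and letting $T\to0$ gives $\rho_C=h$. ∎

**Example 4** (Additive delays). On a star with $m$ leaves, some system has deadline $(w_1+\dots+w_m)/T+O(1)$. The delays of all links add up, although every report reaches its destination over at most two links. □

## V. Conclusion

We have determined all possible trade-offs between deadline and delay in two-agent $K^T$-codiagnosability. A finite deadline grows at a rational rate that is computable in polynomial time. A delay of $d$ steps costs at most $d$ steps for two agents with disjoint event sets, while one shared event or a third agent can multiply this cost by any rational factor. In the network model of Definition 2, finite scaling laws are monotone and piecewise linear, and only stars realize all of them. An intrinsic description of the laws realized by a given graph that is not a star remains open.
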